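# A Computational Cramér–Rao Bound: Sliced Score Matching Is Nearly Minimax Optimal for Black-Box Models with a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators that avoid the partition function are cheap, but they can be far less accurate than maximum likelihood. We determine how much of this loss is unavoidable when the model is a black box.

We consider one-parameter exponential families on $\mathbb R^D$ with 1-smooth log-densities, Poincaré constant at most $\kappa$, and Fisher information of order one. An estimator receives $N$ samples and makes $Q$ exact scalar evaluations of the unnormalized model or its derivatives. If $D$ and $\kappa$ are at least polylogarithmic in $NQD\kappa$, the minimax squared error is $\min\{1,\,1/N+\kappa D/Q\}$, up to polylogarithmic factors.

Under a moment condition on the sufficient statistic, sliced score matching with one projection attains this rate whenever $Q\le 2N$. Its variance-reduced version is likewise optimal among estimators that make at most $N$ calls returning gradients and full Hessians. The same construction shows that random-walk Metropolis is nearly optimal among derivative-free samplers for such targets from a warm start. The lower bounds are unconditional.

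## 1 INTRODUCTION

Score matching (Hyvärinen, 2005) fits an unnormalized model without evaluating its partition function. Sliced score matching (Song et al., 2019) lowers the cost to a constant number of directional derivatives per data point. Song et al. compute its asymptotic variance and observe that the number of projections trades variance against computation.

That tradeoff compares members of one family of estimators. The more basic question is how accurate *any* estimator can be at a given cost. Score matching can be much less efficient than maximum likelihood when the model has a large Poincaré constant (Koehler et al., 2023), and slicing adds more noise. A better objective, an adaptive noise distribution or a few well-designed Markov chain steps might recover the lost accuracy at the same cost.

We show that in the black-box worst case they cannot. For the smooth one-parameter families of Section 2.1, with dimension $D$ and Poincaré constant $\kappa$ at least polylogarithmic, the best possible squared error is

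$$\frac1N+\frac{\kappa D}{Q},$$

up to logarithmic factors and truncation at one. The first term is the Cramér–Rao rate. The second says that about $\kappa D$ scalar evaluations are needed to exploit the information in one data point.

This has three consequences in the same regime, each up to logarithmic factors.

1. **Slicing is optimal at its cost.** Under a moment condition, each of the two objectives of Song et al. is minimax optimal among all estimators with the same budget and type of access. Extra data does not change this.
2. **Likelihood-level accuracy has a fixed price.** Error of order $1/N$ requires $\kappa D$ scalar evaluations per sample, and this many suffice. It requires at least $\kappa$ gradient or Hessian evaluations per sample.
3. **Random-walk Metropolis is optimal.** Sampling from a warm start using density values requires $\kappa D$ evaluations.

The main difficulty is to obtain the *product* $\kappa D$. A rare bottleneck between two modes gives a factor $\kappa$, and a hidden direction gives a factor $D$. Putting them together naively gives only $\kappa+D$, because an estimator can first screen for the bottleneck and then take a gradient there. We instead spread the information over nearly $D$ independent blocks. In each block it appears as a weak correlation between the base density and the sufficient statistic. A communication argument then limits how much of this correlation one evaluation can extract.

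## 2 BACKGROUND

### 2.1 UNNORMALIZED MODELS

A model is a pair of smooth functions $\ell,f:\mathbb R^D\to\mathbb R$. It defines

$$\tilde p(x;\theta)=e^{\ell(x)+\theta f(x)},\qquad p_\theta=\tilde p(\cdot\,;\theta)/Z_\theta,\qquad s_\theta=\nabla\ell+\theta\nabla f .$$

The data $x_1,\dots,x_N$ are i.i.d. from $p_{\theta^*}$, where $|\theta^*|\le1$. For $\kappa\ge1$, let $\mathcal M(D,\kappa)$ be the class of models that satisfy the following for all $|\theta|\le3$.

**Assumption 1 (Smoothness).** $\|\nabla s_\theta(x)\|_{\rm op}\le1$ for all $x$.

**Assumption 2 (Poincaré inequality).** $\operatorname{Var}_\theta g\le\kappa\,\mathbb E_\theta|\nabla g|^2$ for all locally Lipschitz $g$.

**Assumption 3 (Fisher information).** $1/2\le\operatorname{Var}_\theta f\le2$.

**Assumption 4 (Moments of the statistic).** $\mathbb E_\theta\|\nabla^2f\|_F^2\le\mathbb E_\theta|\nabla f|^2$ and $\mathbb E_\theta|\nabla f|^4\le2(\mathbb E_\theta|\nabla f|^2)^2$.

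Assumption 1 fixes the unit of length, so $\kappa$ plays the role of a condition number. By Assumption 3, maximum likelihood has squared error $O(1/N)$. Assumption 4 is needed only to analyze sliced score matching, and including it makes the lower bound stronger. We do not assume log-concavity.

### 2.2 COUNTING EVALUATIONS

An estimator sees the data and has black-box access to the model. It may be adaptive and randomized, and all its other computation is free. We consider two types of access.

- A **probe** chooses a point $x$ and a scalar linear differential operator $\mathcal D$ of any order. It returns the exact real numbers $\mathcal D\ell(x)$ and $\mathcal Df(x)$. Values, directional derivatives and exact Laplacians each cost one probe, for all $\theta$ at once. A gradient costs $D$ probes.
- A **call** chooses $x$ and returns the values, gradients and Hessians of $\ell$ and $f$ at $x$.

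Let $\mathcal R(N,Q)$ be the infimum, over estimators making at most $Q$ probes, of the largest value of $\mathbb E(\hat\theta-\theta^*)^2$ over $\mathcal M(D,\kappa)$ and $|\theta^*|\le1$. Define $\mathcal R_{\rm call}(N,Q)$ in the same way for $Q$ calls. Throughout, $N,Q\ge1$, and $c,C$ are positive absolute constants that may change between occurrences.

### 2.3 SLICED SCORE MATCHING

Let $v_i$ be independent standard Gaussian or Rademacher vectors. With one projection per point, the objectives of Song et al. (2019) on $n\le N$ points are

$$\hat J(\theta)=\frac1n\sum_{i=1}^n\Big[v_i^\top\nabla s_\theta(x_i)v_i+\tfrac12\big(v_i^\top s_\theta(x_i)\big)^2\Big],$$

$$\hat J_{\rm vr}(\theta)=\frac1n\sum_{i=1}^n\Big[v_i^\top\nabla s_\theta(x_i)v_i+\tfrac12|s_\theta(x_i)|^2\Big].$$

We call their minimizers over $[-1,1]$ SSM and SSM-VR. SSM uses $2n$ probes, and SSM-VR uses $n$ calls.

## 3 A LOWER BOUND FOR ALL ESTIMATORS

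**Theorem 1 (Computational Cramér–Rao bound).** *There are constants $c,C$ with the following property. Let $L=\log((N+2)(Q+2)D\kappa)$ and suppose that $D,\kappa\ge L^C$. Then*

$$\mathcal R(N,Q)\ge c\min\Big\{1,\ \frac1N+\frac{\kappa D}{QL^C}\Big\},\qquad \mathcal R_{\rm call}(N,Q)\ge c\min\Big\{1,\ \frac1N+\frac{\kappa}{QL^C}\Big\}.$$

*Sketch of proof.* We split the coordinates into $m\approx D$ blocks of logarithmic dimension. In each block, the density lies along the arcs of a large random graph whose vertices have hidden positions. The vertices are arranged in $h\approx\sqrt\kappa$ levels, and $f$ depends on the level.

We compare $\theta^*=0$ with $\theta^*=\varepsilon$. In the second case we change the sizes of the levels so that the data have the same law as in the first. The two cases then differ near each vertex by a relative amount $\beta\approx\varepsilon/(h\sqrt m)$.

A probe can touch $m$ vertices at once, so counting vertices bounds the information only by $Qm\beta^2$. Two arguments remove the factor $m$.

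- The estimator must learn a vertex's position before visiting it. It therefore finds only about $Q$ vertices beyond those supplied by the data.
- Around the vertices supplied by the data, neither $\ell$ nor $f$ alone carries first-order information. Only their correlation does, and each bit exchanged between a holder of $\ell$ and a holder of $f$ reveals only about $\beta^2$ of it.

The total information is about $Q\beta^2\approx Q\varepsilon^2/(\kappa D)$. The complete proof is in Appendices A.2–A.6. ∎

**Remark 1.** The second term depends on $N$ only through a logarithm. Polynomially more data cannot substitute for evaluations of the model.

## 4 ESTIMATORS THAT ATTAIN THE BOUND

### 4.1 SLICED SCORE MATCHING

**Theorem 2.** *On $\mathcal M(D,\kappa)$, using $n$ data points, SSM has mean squared error at most $C\kappa D/n$, and SSM-VR has mean squared error at most $C\kappa/n$.*

*Sketch of proof.* Both objectives are quadratic in $\theta$, with expected curvature $\mathbb E|\nabla f|^2\ge1/(2\kappa)$. Their derivatives at $\theta^*$ have variance $O(D)$ and $O(1)$ times this curvature, respectively. See Appendix A.7. ∎

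### 4.2 LARGER BUDGETS

Larger budgets can be spent on Monte Carlo maximum likelihood (Geyer and Thompson, 1992), with random-walk Metropolis started at a data point.

**Theorem 3.** *Under Assumptions 1–3, an estimator that probes only the values of $\ell$ and $f$, at $Q$ points, has mean squared error at most $C(1/N+\kappa D/Q)$.*

The proof is in Appendix A.7. Together, the three theorems give the tradeoff.

**Corollary 1.** *Suppose that $D,\kappa\ge L^C$. Up to a factor $CL^C$:*

1. $\mathcal R(N,Q)$ *equals* $\min\{1,1/N+\kappa D/Q\}$.
2. *For $2\le Q\le2N$, this rate is attained by SSM on $\lfloor Q/2\rfloor$ points.*
3. *For $Q\le N$, $\mathcal R_{\rm call}(N,Q)$ equals $\min\{1,\kappa/Q\}$ and is attained by SSM-VR on $Q$ points.*

**Remark 2.** Song et al. found empirically that SSM-VR outperforms SSM. By Corollary 1, the worst-case gap between them is essentially a factor $D$, and it comes from access to full gradients. No objective built from $O(1)$ directional derivatives per point can close it. Once gradients are available, full Hessians improve the worst case by at most logarithmic factors.

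### 4.3 CONNECTION TO OTHER METHODS

**Connection to NCE.** Noise contrastive estimation (Gutmann and Hyvärinen, 2010) uses only values of the model. Theorem 1 applies to it with any noise distribution, including one learned from the data with unlimited computation. With $O(1)$ model evaluations per data point, its worst-case error is at least that of SSM, up to logarithmic factors.

**Connection to sampling.** The hard models also give a lower bound for sampling.

**Corollary 2.** *Let $D,\kappa\ge\log^C(9\kappa D)$. Consider targets $p$ on $\mathbb R^D$ with 1-smooth log-density and Poincaré constant at most $\kappa$. Suppose that an algorithm, for every such $p$, takes one draw from any $p'$ with $\chi^2(p'\|p)\le7$ and outputs a point whose law is within total variation $1/10$ of $p$. Then it needs at least $\kappa D/\log^C(9\kappa D)$ probes, or $\kappa/\log^C(9\kappa D)$ calls, to the unnormalized log-density. Random-walk Metropolis succeeds with $O(\kappa D)$ values.*

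## 5 RELATED WORK

### 5.1 EFFICIENCY OF ESTIMATORS FOR UNNORMALIZED MODELS

The closest earlier work is Koehler et al. (2023). They bound the inefficiency of score matching in terms of the Poincaré constant, and they show that sparse cuts can make it inefficient. Their lower bound concerns that one estimator, whereas Theorem 1 covers every black-box estimator at every budget.

Smedira et al. (2026) give finite-sample bounds for score matching, and Glaser et al. (2024) give near-optimal rates for contrastive divergence under mixing assumptions. Bresler et al. (2014) and Montanari (2015) prove hardness of estimation from sufficient statistics alone, which does not restrict estimators that see the samples. Martens et al. (2012) study the cost of the Hessian term in score matching. Our bound holds even when that term costs a single probe.

### 5.2 QUERY AND COMMUNICATION LOWER BOUNDS

Query lower bounds are known for normalizing constants of log-concave densities (Ge et al., 2020) and for log-concave sampling (Chewi et al., 2023). Andrieu et al. (2024) give sharp spectral gap bounds for random-walk Metropolis itself. We know of no earlier bound of order $\kappa D$ that holds for all algorithms, either for estimation or for warm-start sampling.

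Our proof borrows four ideas:

- locally tree-like random graphs, from property testing (Goldreich and Ron, 2002);
- hidden, nearly orthogonal directions, from optimization lower bounds (Carmon et al., 2020);
- products of low-dimensional blocks, as in Ge et al. (2020);
- the communication bound for correlation estimation of Hadar et al. (2019).

Lemma 3 is a version of the last result for general alphabets. Its proof follows their tensorization argument.

## 6 CONCLUSION

For smooth black-box exponential families with a Poincaré inequality, the error caused by a limited evaluation budget is $\kappa D/Q$ up to logarithmic factors. Both sliced score matching objectives are nearly optimal at their own cost.

The result has three limits. The hard models are not log-concave, so convexity or other known structure may allow better tradeoffs. The upper bounds are proved for a scalar parameter. Finally, with more than $N$ *calls*, our upper and lower bounds can differ by a factor of up to $D$. For probes they match at every budget covered by Theorem 1.

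## A PROOFS

### A.1 NOTATIONS

Fix $S\ge(N+2)(Q+2)D\kappa$ and $\varepsilon\in(0,1]$, and assume that $D,\kappa\ge(\log S)^C$. Put

$$d=\lceil C_0\log S\rceil,\quad n=\lceil S^{20}\rceil,\quad R=d^3,\quad m=\lfloor D/d\rfloor,\quad h=\lfloor\sqrt\kappa/d^{C_1}\rfloor,\quad \tau=\varepsilon/\sqrt m .$$

We choose $C_0$ and $C_1$ large, and then $C$ larger. As a result, $S$ and $d$ exceed any required constant, and $m$ and $h$ exceed any required fixed power of $d$.

We write $\operatorname{poly}(d)$ for a quantity bounded by a fixed power of $d$. A probability or total variation distance is *negligible* if it is $O(1/S)$. In particular, $S^{50}e^{-cd}$ is negligible. The *germ* of a function at a point is its restriction to an arbitrarily small neighborhood of that point.

We use three standard facts.

- **(F1)** A log-concave probability measure has Poincaré constant at most $C\,\mathbb E|y|^2$ (Bobkov, 1999). The Poincaré constant of a product is the largest constant of its factors. Multiplying a density by a function with values in $[1/a,a]$ changes the constant by a factor of at most $a^2$.
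- **(F2)** Suppose that independent positive semidefinite $r\times r$ matrices have norm at most $a$ and expectations summing to $I$. Their sum is at least $I/2$, except with probability $re^{-1/(8a)}$ (Tropp, 2012).
- **(F3)** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Auerbach's lemma).

### A.2 THE HARD MODELS

We define a random model for each hypothesis $\iota\in\{0,1\}$. Under hypothesis $\iota$, the true parameter is $\theta^*=\iota\varepsilon$.

**The graph.** For levels $j\in\mathbb Z_h$ and $j'=j\pm1$, let

$$\phi_j=\sqrt2\cos(2\pi j/h),\qquad \pi_j=e^{-\iota\tau\phi_j},\qquad c_{jj'}=(3\pi_{j'}-\pi_j)/2 .$$

Level $j$ has $\lceil n\pi_j\rceil$ vertices. There are $\lceil ndc_{jj'}/4\rceil$ arcs from level $j$ to level $j'$, each with independent uniform endpoints in those levels. We write $V$ and $E$ for the vertices and arcs, and $\phi(v)=\phi_j$ if $v$ is in level $j$.

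One vertex $v_0$ of level $0$ sits at a fixed corner of $\{\pm R/\sqrt d\}^d$. Every other vertex $v$ sits at an independent uniform corner $z_v$.

**The statistic.** Say that $y\in\mathbb R^d$ *sees* $v$ if $|y|\le2R$ and $\langle y,z_v\rangle\ge R^2/3$.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $[0.4,\infty)\times(-\infty,2]$ and is supported in $[1/3,\infty)\times(-\infty,4]$. Fix a smooth $\sigma$ with $\sigma(t)\ge\max(t,1/2)$, and with $\sigma(t)=t$ for $t\ge1$. Define

$$\chi_v(y)=\chi\Big(\frac{\langle y,z_v\rangle}{R^2},\frac{|y|^2}{R^2}\Big),\qquad a_v=\frac{\chi_v}{\sigma(\sum_w\chi_w)},$$

$$F=-\frac1\tau\log\Big(1+\sum_va_v\big(e^{-\tau\phi(v)}-1\big)\Big).$$

**The base density.** Define probability densities

$$b_0(y)\propto e^{-\sqrt{1+|y|^2}},\qquad \tilde k(y)\propto b_0(y)e^{-|y|^2/d^2}.$$

Both are log-concave. Comparison with $e^{-|y|}$ gives $\mathbb E_{b_0}|y|^2\le6d^2$, so Jensen's inequality gives $\tilde k\le Cb_0$.

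Let $k(y)=\tilde k(y)\zeta(|y|/R)$, where $\zeta$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ below $1/200$ and to $0$ above $1/100$. For an arc $e=(v\to v')$, put

$$\nu_e(y)=\int_0^1k\big(y-(1-t)z_v-tz_{v'}\big)\,dt,\qquad w_e=\frac{\chi_v+3\chi_{v'}}{2\sigma(\chi_v+\chi_{v'})}.$$

We call the support of $\nu_e$ the *tube* of $e$. With $b=b_0(\cdot-z_{v_0})$, set

$$\mu=b+\sum_ew_e\nu_e,\qquad U=\log(\mu/b).$$

**Lemma 1.** *Except with negligible probability, the graph is* good, *meaning that:*

1. $|\langle z_v,z_{v'}\rangle|\le R^2/100$ *for all* $v\ne v'$;
2. *all degrees are at most $2d$;*
3. $\sum_v(g_v-\bar g)^2\le Ch^2\sum_{v\to v'}(g_v-g_{v'})^2$ *for all $g\in\mathbb R^V$, where $\bar g$ is the mean of $g$.*

*Proof.* The first two claims follow from Chernoff bounds, since $|V|\le S^{22}$ and expected degrees are $d(1+O(\tau))$.

For the third, let $\bar g_j$ and $\operatorname{Var}_j$ be the mean and variance of $g$ on level $j$. The expected sum over arcs satisfies

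$$\bar{\mathcal E}(g)\ge cnd\sum_j\big[\operatorname{Var}_j+(\bar g_j-\bar g_{j+1})^2\big].$$

The Poincaré inequality on the $h$-cycle gives $\sum_v(g_v-\bar g)^2\le Ch^2\bar{\mathcal E}(g)$.

If $v$ is in level $j$, then $(g_v-\bar g_j)^2\le2n\operatorname{Var}_j$. Hence any single arc contributes at most $C\bar{\mathcal E}(g)/d$. By (F2), applied modulo constants, the sum over arcs is at least $\bar{\mathcal E}/2$ except with probability $|V|e^{-cd}$. ∎

Good graphs have three further properties.

**Few vertices are seen.** If $y$ sees $r$ vertices, summing their inner products with $y$ gives $r/3\le2\sqrt{r+r^2/100}$. Thus $r\le56$.

**Tubes see only their endpoints.** Let $y$ be in the tube of $v\to v'$. Then $\langle y,z_v+z_{v'}\rangle\ge0.97R^2$, while $|\langle y,z_w\rangle|\le0.02R^2$ for every other vertex $w$. So $y$ sees an endpoint and no other vertex. On a neighborhood of the tube,

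$$a_v+a_{v'}=1,\qquad w_e=\tfrac12(a_v+3a_{v'}),\qquad e^{-\tau F}=a_ve^{-\tau\phi(v)}+a_{v'}e^{-\tau\phi(v')}.\tag{1}$$

In particular, a point lies in at most $4d$ tubes.

**Locality.** The germ of $F$ at $y$ is determined by the positions and levels of the vertices that $y$ sees. The germ of $U$ at $y$ is determined by the directions and endpoint positions of the arcs at those vertices. It does not depend on levels.

**Masking.** We add a tiny perturbation, which will prevent an exact real answer from carrying too much information.

For a collection $I$ of arcs, let $U_I$ be defined like $U$ using only $I$. Möbius inversion gives

$$U=\sum_{J\subseteq E}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}U_I .$$

The inner sum vanishes at $y$ unless $y$ lies in every tube of $J$. So for a good graph, $U$ is a linear combination of functions $U_I$ with $|I|\le4d$. In the same way, $F$ is a linear combination of versions of $F$ built from at most $56$ vertices.

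There are $2^d$ possible positions and $h$ levels. Therefore one fixed space $\mathcal W\subset C_c^\infty(\mathbb R^d)$, of dimension $W\le e^{\operatorname{poly}(d)}$, contains $U$ and $F$ for every good graph under either hypothesis. Give it the norm

$$\|g\|=\sup_y\big(|g|+|\nabla g|+\|\nabla^2g\|_F\big),$$

and take a basis $e_1,\dots,e_W$ from (F3). With $\eta=1/(nW)$ and independent standard Gaussians $Z_i,Z_i'$, put

$$U'=U+\eta\sum_iZ_ie_i,\qquad F'=F+\eta\sum_iZ_i'e_i .$$

By Markov's inequality, both masks have norm at most $n^{-1/2}$, except with negligible probability.

**The model.** Write $x=(x^1,\dots,x^m,x^{\rm rest})$ with $x^i\in\mathbb R^d$. For a sufficiently large fixed power $\lambda$ of $d$, define

$$\ell(x)=\sum_{i=1}^m(\log b+U')(x^i/\lambda)-\tfrac12|x^{\rm rest}|^2,\qquad f(x)=\frac1{\sqrt m}\sum_{i=1}^mF'(x^i/\lambda).$$

All blocks use the same graph.

### A.3 REGULARITY

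**Lemma 2.** *If the graph is good, then $\|U\|,\|F\|\le\operatorname{poly}(d)$. If the masks also have norm at most $n^{-1/2}$, then the model lies in $\mathcal M(D,\kappa)$, and $\operatorname{Var}_\theta f=1+O(h^{-1}+m^{-1/2})$ for $|\theta|\le3$.*

*Proof.* **Smoothness.** Define $\tilde\nu_e$ like $\nu_e$ with $\tilde k$ in place of $k$, and let $\tilde\mu=b+\sum_e\tilde\nu_e$. Since $\log b_0$ is 1-Lipschitz,

$$\tilde\nu_e\le Ce^{2R}b,\qquad \sum_e(\tilde\nu_e-\nu_e)\le C|E|\,e^{2R-(R/200)^2/d^2}\,b\le b .$$

The last inequality uses $R=d^3$ and $|E|\le e^d$. As $1/2\le w_e\le3/2$ on tubes, we obtain $\tilde\mu/2\le\mu\le3\tilde\mu/2$.

The first two derivatives of $w_e\nu_e$ are bounded by $\operatorname{poly}(d)\tilde\nu_e$, and those of $b$ by $\operatorname{poly}(d)b$. Hence the first two derivatives of $\log\mu$ are bounded by $\operatorname{poly}(d)$. Also $0\le U\le\log(1+C|E|e^{2R})$, so $\|U\|\le\operatorname{poly}(d)$.

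At most $56$ terms of $F$ matter at any point, and $|F|\le\sqrt2$. Thus $\|F\|\le\operatorname{poly}(d)$. Assumption 1 follows from the choice of $\lambda$.

**Poincaré inequality.** For a test function $g$, let

$$G(z)=\int g(y)\tilde k(y-z)\,dy,\qquad \mathcal E=\int|\nabla g|^2\tilde\mu .$$

For any two points $z,z'$ on the segment of $e$, Cauchy–Schwarz gives

$$|G(z)-G(z')|^2\le4R^2\int|\nabla g|^2\tilde\nu_e.\tag{2}$$

Let $\bar G$ be the mean of $G(z_v)$ over $V$. Lemma 1 and (2) give $\sum_v(G(z_v)-\bar G)^2\le\operatorname{poly}(d)h^2\mathcal E$.

By (F1), $b$ and all translates of $\tilde k$ have Poincaré constant $O(d^2)$. Together with (2), this gives, for $e=(v\to v')$,

$$\int(g-\bar G)^2\tilde\nu_e\le\operatorname{poly}(d)\int|\nabla g|^2\tilde\nu_e+2(G(z_v)-\bar G)^2 .$$

The same bound holds for $b$ with $v=v_0$, because $\tilde k\le Cb_0$ implies $(G(z_{v_0})-\mathbb E_bg)^2\le C\operatorname{Var}_bg$.

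Summing these bounds and using the degree bound, the normalization of $\tilde\mu$ has Poincaré constant $\operatorname{poly}(d)h^2$. The actual block density differs from it by a bounded factor. By (F1), the model has Poincaré constant $\lambda^2\operatorname{poly}(d)h^2$, which is at most $\kappa$ by the choice of $C_1$.

**Moments.** The reflection exchanging $z_v$ and $z_{v'}$ shows that $\int w_e\nu_e=\int k\ge1/2$. So under any $|\theta|\le3$, all arcs have equal mass up to a factor $1+O(m^{-1/2})$. The component $b$ has probability $O(1/n)$.

By (1), on a tube $F$ is within $O(1/h)$ of $\phi(v)$, and its first two derivatives are at most $\operatorname{poly}(d)/h$. The numbers $\phi_j$ have mean $0$ and variance $1$. This proves the variance estimate and Assumption 3. It also gives, before rescaling,

$$\mathbb E\|\nabla^2F'\|_F^2\le\operatorname{poly}(d)/h^2,\qquad \mathbb E|\nabla F'|^4\le\operatorname{poly}(d)/h^4 .$$

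The Poincaré inequality gives $\mathbb E|\nabla F'|^2\ge1/(\operatorname{poly}(d)h^2)$.

Rescaling multiplies squared Hessians by $\lambda^{-4}$ and squared gradients by $\lambda^{-2}$, which yields the first part of Assumption 4. Independence of the blocks yields the second:

$$\mathbb E|\nabla f|^4\le\big(1+\operatorname{poly}(d)/m\big)(\mathbb E|\nabla f|^2)^2\le2(\mathbb E|\nabla f|^2)^2 .\qquad∎$$

### A.4 A COMMUNICATION LEMMA

**Lemma 3.** *Let $(X_i,Y_i)$ be independent pairs on finite sets, with laws*

$$P_i=(P_{X_i}\otimes P_{Y_i})(1+g_i),\qquad |g_i|\le\rho,$$

*where $P_{X_i},P_{Y_i}$ are the marginals and $\rho$ is below a small absolute constant. Alice holds $X=(X_i)$, Bob holds $Y=(Y_i)$, and they exchange at most $B$ bits using public randomness. Let $\Pi$ be the transcript together with that randomness. Then the KL divergence from the law of $\Pi$ to its law when $X$ and $Y$ are made independent is at most $C\rho^2B$.*

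*Proof.* Condition on the public randomness. The inputs that produce a given transcript form a product set. So if $X$ and $Y$ are independent, they remain independent given $\Pi$. By the chain rule, the divergence in question is therefore at most $I(X;Y)-I(X;Y\mid\Pi)$.

Let $T_i=(\Pi,X_{<i},Y_{>i})$. Expanding $I(X;Y\mid\Pi)$ by the chain rule in both arguments and keeping the diagonal terms gives

$$I(X;Y)-I(X;Y\mid\Pi)\le\sum_i\delta_i,\qquad \delta_i=I(X_i;Y_i)-I(X_i;Y_i\mid T_i).$$

Fix $i$ and write $g=g_i$. Given $X_{\le i}$ and $Y_{\ge i}$, the remaining variables $X_{>i}$ and $Y_{<i}$ are independent. The conditional law of $(X_i,Y_i)$ given $T_i$ therefore has the form

$$P'=(\alpha\otimes\gamma)(1+g)/Z,$$

for probability vectors $\alpha,\gamma$ and a normalizer $Z$ that depend on $T_i$. Under $P'$, the mutual information is

$$\mathbb E_{P'}\log(1+g)-\log Z-\mathrm{KL}(P'_X\|\alpha)-\mathrm{KL}(P'_Y\|\gamma).$$

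Since $\mathbb EP'=P_i$, averaging gives

$$\delta_i=\mathbb E\big[\log Z+\mathrm{KL}(P'_X\|\alpha)+\mathrm{KL}(P'_Y\|\gamma)\big].$$

Let $u=\|\alpha-P_{X_i}\|_1+\|\gamma-P_{Y_i}\|_1$. The function $g$ has mean zero in each argument separately. Hence $Z$, $P'_X/\alpha$ and $P'_Y/\gamma$ are all $1+O(\rho u)$, and both KL terms are $O(\rho^2u^2)$.

Moreover, $\mathbb E[1/Z]=\mathbb E\,\mathbb E_{P'}[1/(1+g)]=1$. It follows that

$$\mathbb E\log Z=\mathbb E[\log Z+1/Z-1]\le\mathbb E\big[(Z-1)^2/Z\big]\le C\rho^2\,\mathbb Eu^2 .$$

For small $\rho$, we have $u\le2(\|P'_X-P_{X_i}\|_1+\|P'_Y-P_{Y_i}\|_1)$. Pinsker's inequality now yields

$$\delta_i\le C\rho^2\big[I(X_i;T_i)+I(Y_i;T_i)\big]=C\rho^2\big[2\delta_i+I(X_i;T_i\mid Y_i)+I(Y_i;T_i\mid X_i)\big].$$

We absorb the $\delta_i$ term into the left side. Finally, independence of the pairs gives

$$\sum_iI(X_i;T_i\mid Y_i)\le\sum_iI(X_i;\Pi\mid X_{<i},Y)=I(X;\Pi\mid Y)\le B,$$

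and the other sum is bounded in the same way. ∎

### A.5 INDISTINGUISHABILITY

**Proposition 1.** *There is a constant $C_2$ such that, if $Q\varepsilon^2d^{C_2}\le mh^2$, the output laws of any $Q$-probe algorithm under the two hypotheses are within total variation $1/10$.*

*Proof.* We ignore the known rescaling and the coordinates $x^{\rm rest}$. The data then consist of $Nm$ independent points of $\mathbb R^d$, and each probe concerns $m$ points of $\mathbb R^d$. Steps 1–3 simplify the experiment at negligible cost in total variation. Steps 4 and 5 compare the hypotheses.

**Step 1: exact answers can be replaced by short messages.** Draw the data from the unmasked model. This changes their law by $O(Nm/\sqrt n)$ and makes them independent of the masks.

After known terms and factors are removed, a probe applies one linear functional on $\mathcal W$ to $U'$ and to $F'$. Identify $\mathcal W$ with $\mathbb R^W$ through its basis, and orthonormalize the functionals as they arrive. A functional in the span of earlier ones reveals nothing new. Otherwise, the new information is

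$$\langle q,U\rangle+\eta\langle q,Z\rangle\qquad\text{and}\qquad\langle q,F\rangle+\eta\langle q,Z'\rangle,$$

where $q$ is a unit vector orthogonal to the earlier ones. Given the graph, the data and the past, $\langle q,Z\rangle$ and $\langle q,Z'\rangle$ are fresh standard Gaussians. The algorithm can generate them itself.

By (F3) and Lemma 2, $|\langle q,U\rangle|$ and $|\langle q,F\rangle|$ are at most $\sqrt W\operatorname{poly}(d)$ for good graphs. Clip them to this range and round them to multiples of $\eta/n$. This costs $O(Q/n)$ in total variation.

Each probe is now answered by two messages of $\operatorname{poly}(d)$ bits. Besides what the algorithm already knows, one message uses only the germs of $U$ at the points probed so far, and the other uses only the germs of $F$. Their total length is $B=Q\operatorname{poly}(d)\le S$.

**Step 2: the data arcs can be planted.** With overwhelming probability, no data point comes from the component $b$. Each data point $y$ then comes with an arc $e$, which we call a *root*.

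For a good graph, $(e,y)$ has density $m_e(y)/M$, where

$$m_e=w_e\nu_ee^{\iota\tau F},\qquad M=\sum_e\int m_e .$$

By (1), $m_e$ can be computed from the endpoints of $e$ alone. We use that as its definition for every graph, setting $m_e=0$ if the two endpoints violate condition 1 of Lemma 1.

The integrals $\int m_e$ are bounded. Given the abstract graph, their means depend only on levels, and those of vertex-disjoint arcs are independent. Hence $\operatorname{Var}M\le C(\mathbb EM)^2/n$. Except with negligible probability, $(M/\mathbb EM)^{Nm}=1+O(1/S)$, and the roots are vertex-disjoint and avoid $v_0$.

We may therefore replace $M$ by $\mathbb EM$ in the joint density. This gives the following planted experiment.

1. Choose the roots independently, with probabilities proportional to $\mathbb E\int m_e$.
2. For each root, draw its endpoint positions and its data point with density proportional to $m_e(y)$.
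3. Draw everything else from its original law.

In particular, the random positions of non-root vertices are independent of the data.

**Step 3: few other vertices are found.** By Hoeffding's inequality, a fixed point sees a uniformly positioned vertex with probability at most $e^{-d/72}$.

Fix the data and the algorithm's randomness. There are at most $2^B$ message sequences, and each determines at most $Qm$ probed points. Put $K=B+d$. The probability that the probed points see $K$ non-root vertices other than $v_0$ is at most

$$2^B\big(|V|\,Qm\,e^{-d/72}\big)^K\le2^B4^{-K},\tag{3}$$

which is negligible.

We next generate the graph as it is explored. Initially, $v_0$ and the root endpoints are *exposed*. To *expand* a vertex is to generate all its remaining arcs and expose their other endpoints.

A vertex is *active* for a probed point if the point sees it and it was exposed before that probe. We expand all active vertices that are not yet expanded, and we compute the germs at each point from its active vertices only. If a root endpoint is active, we expand both endpoints and call the root *touched*.

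In this process, an unexposed position is uniform and independent of the points chosen so far. So, except with probability $|V|Qme^{-d/72}$, no point sees a vertex that was unexposed when the point was chosen. By locality, the process then gives the true messages whenever the graph is good.

By (3), we may stop the process if it would expand more than $K$ non-root vertices. We may also stop it if it would touch more than $56Qm$ roots.

Only $O(S^2)$ vertices are ever exposed, except with negligible probability. Poisson approximation and a union bound over collisions therefore let us replace each expansion by the following rule, with total error $O(S^6/n)$.

> For each $j'=j\pm1$, a vertex of level $j$ receives $\operatorname{Poisson}(dc_{jj'}/(4\pi_j))$ outgoing arcs to level $j'$ and $\operatorname{Poisson}(dc_{j'j}/(4\pi_j))$ incoming arcs from level $j'$. The counts are independent, and all other endpoints are new vertices with independent uniform positions.

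We also ignore the rounding of the arc counts. The neighborhoods of different roots are now independent.

**Step 4: at a root, only a correlation is informative.** List the endpoints of a root in random order as $v,v'$, with levels $j,j'$. Split its description into three parts.

- The *public part* is $(z_v,z_{v'},y)$.
- $X$ consists of the direction of the root, the numbers of other incoming and outgoing arcs at $v$ and at $v'$, and the positions of their other endpoints.
- $Y=(j,j')$.

Summed over the two directions, the density of the public part and $Y$ is proportional to

$$\nu_e(y)\,e^{\iota\tau F}\Big[c_{jj'}\frac{a_v+3a_{v'}}2+c_{j'j}\frac{3a_v+a_{v'}}2\Big]=2\nu_e(y)\,e^{\iota\tau F}\big(a_v\pi_j+a_{v'}\pi_{j'}\big)=2\nu_e(y),$$

where the last equality uses (1). Thus the public part has exactly the same law under both hypotheses. Under both, $Y$ is a uniform adjacent pair, independent of the public part.

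Condition on the public part. Under hypothesis $0$, $X$ and $Y$ are independent. Call their joint law $P_0$, and write the law under hypothesis $1$ as $\Lambda(X,Y)P_0$.

Let $t_{jj'}=\tau(\phi_{j'}-\phi_j)$ and $\bar t_j=(t_{j,j+1}+t_{j,j-1})/2$. These are bounded in absolute value by $\beta=9\tau/h$. The direction of the root contributes the following factor to $\Lambda$:

$$1+(a_{v'}-\tfrac32)t_{jj'}+O(\beta^2)\ \text{ for }v\to v',\qquad 1+(a_{v'}+\tfrac12)t_{jj'}+O(\beta^2)\ \text{ for }v'\to v.$$

The outgoing and incoming counts at $v$ have means

$$\tfrac d2\big(1-\tfrac32\bar t_j+O(\beta^2)\big)\qquad\text{and}\qquad\tfrac d2\big(1+\tfrac12\bar t_j+O(\beta^2)\big),$$

and similarly at $v'$. Under hypothesis $0$, all four means equal $d/2$.

For each value of $Y$, condition the four counts to be at most $d$. Over all roots this is a negligible change, and it multiplies $\Lambda$ by $1+O(e^{-cd})$. Expanding the Poisson likelihoods gives

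$$\Lambda=1+\alpha_0(X)\,t_{jj'}+\alpha_1(X)\,\bar t_j+\alpha_2(X)\,\bar t_{j'}+O(\xi),$$

where $|\alpha_i|\le Cd$ and $\xi=d^2\beta^2+e^{-cd}$.

Each of $t_{jj'}$, $\bar t_j$ and $\bar t_{j'}$ has mean zero over $Y$. Consequently,

$$\mathbb E_0[\Lambda\mid X]=1+O(\xi),\qquad \mathbb E_0[\Lambda\mid Y]=1 .$$

Put $\Lambda'=\Lambda+1-\mathbb E_0[\Lambda\mid X]$. Then $\Lambda'P_0$ is a probability law with the same two marginals as $P_0$, and

$$|\Lambda'-1|\le C(d\beta+e^{-cd}),\qquad \mathrm{KL}(\Lambda P_0\,\|\,\Lambda'P_0)\le C\xi^2.\tag{4}$$

**Step 5: comparison of the hypotheses.** The levels of a root's other neighbors are not needed until one of those neighbors becomes active. At that moment we *open* the root and generate them. At most $K$ roots are opened.

We pass from hypothesis $1$ to hypothesis $0$ in three moves.

*(a) Use the law of hypothesis $0$ for all openings and non-root expansions.* An opening generates at most $4d$ levels, each with two possible values of probability $1/2+O(\beta)$. An expansion generates four Poisson counts with means $\frac d4(1+O(\beta))$. By the chain rule, this move costs at most $CKd\beta^2$ in KL divergence.

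*(b) Replace each root law $\Lambda P_0$ by $\Lambda'P_0$.* We can generate $(X,Y)$ when its root is first touched. By (4) and the chain rule, this costs at most $CQm\xi^2$.

*(c) Replace each root law $\Lambda'P_0$ by $P_0$.* The experiment is now a communication protocol. Alice holds all the $X$'s and Bob holds all the $Y$'s. The public randomness consists of the public parts of the roots, the algorithm's randomness, and the randomness for openings and non-root expansions.

At each probe, Alice can tell which roots must be opened, because she knows the positions of their neighbors. She announces their indices and their $X$'s, and Bob replies with their $Y$'s. The openings and non-root expansions are then carried out in public. By locality, Alice can compute the message about $U$, and Bob can compute the message about $F$.

They exchange $B+(Q+K)\operatorname{poly}(d)=Q\operatorname{poly}(d)$ bits. By Lemma 3 and (4), this move costs at most $Q\operatorname{poly}(d)\,\xi$.

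Since $m\beta^2\le81/h^2\le1$, each of the three costs is at most

$$Q\operatorname{poly}(d)\,\beta^2+O(1/S)=\operatorname{poly}(d)\frac{Q\varepsilon^2}{mh^2}+O(1/S).$$

For large $C_2$, Pinsker's inequality and the triangle inequality finish the proof. ∎

### A.6 LOWER BOUNDS

**Proof of Theorem 1.** Take $S=(N+2)(Q+2)D\kappa$ and

$$\varepsilon^2=\min\{1,\ mh^2/(Qd^{C_2})\}.$$

By Lemmas 1 and 2, under each hypothesis the model belongs to $\mathcal M(D,\kappa)$ with probability at least $0.99$. By Proposition 1, the two error probabilities of the test $\hat\theta\ge\varepsilon/2$ sum to at least $0.9$. Hence the worst-case risk is at least

$$\frac{\varepsilon^2}{8}(0.9-0.02).$$

Since $mh^2\ge\kappa D/\operatorname{poly}(d)$, this gives the second term of the bound for probes.

In the hard models, the Hessians are block diagonal. A call can therefore be simulated by $4Dd$ probes. Apply the same argument with $4QDd$ probes and $S=4(N+2)(Q+2)D^3\kappa$. Then $\log S=O(L)$, and we obtain the second term of the bound for calls.

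Finally, the model $\ell(x)=-|x|^2/2$, $f(x)=x_1$ belongs to $\mathcal M(D,\kappa)$. Its minimax risk is at least $c/N$ even when the model is known. ∎

**Proof of Corollary 2.** Suppose that a sampler beats either stated bound. Take $\varepsilon=1$ in the construction.

Run the sampler with target $p_0$, starting from a data point, to obtain $Y$. This is an admissible start. Indeed, with $A(\theta)=\log Z_\theta$, Assumption 3 gives

$$\chi^2(p_\theta\|p_0)=e^{A(2\theta)-2A(\theta)+A(0)}-1\le e^2-1<7\qquad(|\theta|\le1).\tag{5}$$

Let $X$ be another data point. Under each $p_\theta$, the statistic $f$ is a normalized sum of $m$ bounded i.i.d. terms. By Lemma 2, its variance and the difference $A'(1)-A'(0)$ are both $1+O(h^{-1}+m^{-1/2})$.

Apply the Berry–Esseen theorem, and note that a standard Gaussian is below $1/\sqrt2$ with probability greater than $0.76$. Allowing for the sampler's error, $\Pr(f(X)>f(Y))$ is at most $0.61$ under hypothesis $0$ and at least $0.65$ under hypothesis $1$.

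A constant number of independent repetitions therefore distinguishes the hypotheses. This contradicts Proposition 1, with calls simulated as above. The upper bound follows from Lemma 4 below. ∎

### A.7 UPPER BOUNDS

**Proof of Theorem 2.** Write $s=s_{\theta^*}$ and $J=\mathbb E|\nabla f|^2$. Assumptions 2 and 3 give $J\ge1/(2\kappa)$.

Assumption 1 bounds the Hessians of $\ell$ and $f$, and Assumption 2 gives exponential tails. Integration by parts is therefore valid. It gives $\mathbb E[\Delta f+s^\top\nabla f]=0$ and the integrated Bochner identity

$$\mathbb E(\Delta f+s^\top\nabla f)^2=\mathbb E\|\nabla^2f\|_F^2-\mathbb E\big[\nabla f^\top(\nabla s)\nabla f\big]\le2J .$$

It also gives $\mathbb E|s|^2\le D$ and $\mathbb E|s|^4=-\mathbb E\operatorname{div}(|s|^2s)\le D(D+2)$.

At $\theta^*$, the derivatives of the two objectives are averages of

$$\psi=v^\top(\nabla^2f+\nabla f\,s^\top)v\qquad\text{and}\qquad\psi_{\rm vr}=v^\top\nabla^2f\,v+s^\top\nabla f .$$

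Both have conditional mean $\Delta f+s^\top\nabla f$ given $x$. For any matrix $H$, we have $\operatorname{Var}_v(v^\top Hv)\le2\|H\|_F^2$. Assumption 4 and Cauchy–Schwarz then give

$$\mathbb E\psi^2\le6J+4\,\mathbb E\big[|\nabla f|^2|s|^2\big]\le CDJ,\qquad \mathbb E\psi_{\rm vr}^2\le4J .$$

The second derivatives of the objectives are averages of $(v^\top\nabla f)^2$ and $|\nabla f|^2$. These have mean $J$ and second moment at most $6J^2$. Each average is therefore at least $J/2$, except with probability $20/n$.

On that event, the estimation error is at most $2/J$ times the absolute derivative at $\theta^*$. Otherwise it is at most $2$. The two risks are thus at most $CD/(nJ)+80/n$ and $C/(nJ)+80/n$. ∎

For Theorem 3 we need a spectral gap. Bounds of this type are known under isoperimetric assumptions (Andrieu et al., 2024). We give a direct proof from the Poincaré inequality.

**Lemma 4.** *If $\log p$ is 1-smooth and $p$ has Poincaré constant at most $\kappa$, where $\kappa\ge1$, then lazy random-walk Metropolis with proposal $q(x,\cdot)=\mathcal N(x,I/D)$ has spectral gap at least $c/(\kappa D)$.*

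*Proof.* Let $s=\nabla\log p$ and $q_0(x,\cdot)=\mathcal N(x,I/(D+1))$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Define

$$t(x,y)=\frac{1+\langle s(x),y-x\rangle}{\sqrt{1+|s(x)|^2/(D+1)}},\qquad r=q_0\,\omega(t)^2 .$$

Under $q_0$, the probability that $t\ge1$ is at least $\Pr(\mathcal N(0,1)\ge1)$. Hence $\int r\,dy\ge c$.

Where $r>0$, smoothness gives $p(y)\ge p(x)e^{-1-|y-x|^2/2}$. Also $q_0\le e^{1/2}q\,e^{-|y-x|^2/2}$. Therefore

$$p(x)\,r(x,y)\le e^{3/2}\min\{p(x),p(y)\}\,q(x,y).\tag{6}$$

For a unit vector $u$, on the set where $0\le t\le1$, the derivative of $t$ in $x$ satisfies

$$|\partial_ut|\le|\langle\nabla s(x)u,\,y-x\rangle|+\sqrt{D+1}+1 .$$

It follows that $\int(\partial_ur)^2/r\,dy\le CD$.

For bounded $g$, let $Tg(x)=\int g(y)r\,dy\big/\int r\,dy$. Then

$$\partial_uTg(x)=\frac{\int(g(y)-Tg(x))\,\partial_ur\,dy}{\int r\,dy}.$$

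Cauchy–Schwarz gives

$$|g(x)-Tg(x)|^2+\frac1D|\nabla Tg(x)|^2\le C\int(g(y)-g(x))^2\,r(x,y)\,dy .$$

Now $\operatorname{Var}g\le2\mathbb E(g-Tg)^2+2\kappa\,\mathbb E|\nabla Tg|^2$. By (6), this is at most $C\kappa D$ times the Dirichlet form of the chain. ∎

**Proof of Theorem 3.** We may assume that $Q\ge3$. Let $T=\lfloor(Q-1)/2\rfloor$. Run the chain of Lemma 4 with target $p_0$ for $2T$ steps from $x_1$, and let $Y_1,\dots,Y_T$ be its last $T$ states. With $\bar f=N^{-1}\sum_if(x_i)$, define

$$\hat\theta\in\arg\min_{|\theta|\le1}\big\{\hat A(\theta)-\theta\bar f\big\},\qquad \hat A(\theta)=\log\frac1T\sum_te^{\theta f(Y_t)} .$$

Let $\gamma\ge c/(\kappa D)$ be the spectral gap. By (5), the retained states can be coupled to a stationary chain except with probability $Ce^{-\gamma T}\le C/(\gamma T)$. We analyze the stationary chain.

Adding constants to $\ell$ and $f$ does not change the estimator, so we assume $A(0)=A'(0)=0$. Then $0\le A(\theta)\le\theta^2$ for $|\theta|\le3$.

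Let $M_k(\theta)=\mathbb E_0[f^ke^{\theta f}]$, and let $\hat M_k$ be the corresponding chain average. For $k\le2$ and $|\theta|\le1$, the integrand has variance at most $C$. Hence $\mathbb E(\hat M_k-M_k)^2\le C/(\gamma T)$.

Put $\delta=\max_{k\le1}\sup_{|\theta|\le1}|\hat M_k-M_k|$. Since $M_k'=M_{k+1}$ and $\hat M_k'=\hat M_{k+1}$, integration in $\theta$ gives $\mathbb E\delta^2\le C/(\gamma T)$.

If $\delta\le1/2$, then $M_0\ge1$ implies $\sup_{|\theta|\le1}|\hat A'-A'|\le C\delta$. The optimality condition for $\hat\theta$, together with $A''\ge1/2$, gives

$$|\hat\theta-\theta^*|\le2\,|\bar f-A'(\theta^*)|+C\delta .$$

If $\delta>1/2$, the same inequality holds because the left side is at most $2$. Squaring and taking expectations gives risk at most $C(1/N+\kappa D/Q)$. ∎
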